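# Loss and recovery of acceleration in stochastic conjugate gradient algorithms for least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic conjugate gradient (CG) algorithms are meant to combine the $O(\sqrt\kappa)$ iteration count of CG, where $\kappa$ is the condition number, with the cost of a mini-batch gradient. We study whether they do so on strongly convex quadratics. The gradient is estimated by the stochastic recursive gradient algorithm (SARAH), and each step is an exact line search on a fresh batch of size $h$. For Gaussian least squares in dimension $d$ with $d/h\le\sigma$, and $\sigma$ below an absolute constant, the Fletcher–Reeves method with its best fixed restart period has worst-case complexity $\Theta((\sqrt\kappa+\sigma\kappa)\log(1/\epsilon))$. Acceleration is therefore guaranteed only when $h/d$ is at least of order $\sqrt\kappa$. For the Polak–Ribière–Polyak family, with $\sigma$ small and $\sigma^2\kappa$ large, a loop without restarts can need $\Omega(\sigma\kappa)$ iterations to reduce the error by five percent. We then give a three-term algorithm that coincides with CG at full batch. With restart period of order $\sqrt\kappa$, it needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations at batch size $O(d+\log\kappa)$ for Gaussian data, and at batch size $O(\tilde\kappa\log 2\kappa)$ for convex quadratic losses with statistical condition number $\tilde\kappa$.

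**Keywords:** stochastic conjugate gradient; SARAH algorithm; three-term conjugate gradient method; least squares; batch size; lower bounds

## 1. Introduction

Many training problems in machine learning have the form

$$\min_{\omega\in\mathbb R^d}\ \phi(\omega)=\mathbb E\,\phi_i(\omega),\tag{1.1}$$

where $i$ is a random sample. A uniform index in $\{1,\dots,N\}$ gives empirical risk minimization. If $\phi$ is a strongly convex quadratic with condition number $\kappa$, the conjugate gradient (CG) algorithm [2] reaches relative error $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, against $O(\kappa\log(1/\epsilon))$ for steepest descent.

Stochastic CG algorithms replace the gradient by a mini-batch estimate in the hope of keeping this advantage at a lower cost. A recent example is due to Wang, Yuan, Lu and Wei [1], who combine the SARAH estimator [3] with a three-term direction. The linear rate stated there has the same form as that of SARAH alone. It leaves open whether the conjugate direction contributes anything.

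We examine this question in the setting most favorable to CG: every $\phi_i$ is a convex quadratic, and the step is an exact line search on a batch.

### 1.1. Related works

- **Conjugate gradient algorithms.** The classical formulas are surveyed in [4], and the three-term formula underlying [1] is due to Zhang, Zhou and Li [5]. Das Gupta et al. [6] give smooth strongly convex examples on which the classical methods do no better than steepest descent. Our examples are quadratic, so the loss comes from sampling. Our upper bounds use the idea of Nemirovsky and Yudin [7] of keeping each gradient orthogonal to a weighted sum of earlier ones; see also [8].
- **Stochastic conjugate gradient algorithms.** After the early work [9], CG directions were combined with several variance-reduced estimators [1, 10–13]. To our knowledge, none of these analyses gives a $\sqrt\kappa$ rate or a lower bound.
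- **Inexact matrix-vector products.** Hestenes and Stiefel [2, Section 8] found how the inner product of consecutive residuals propagates. Their relation is the noiseless case of Lemma 3.1. Greenbaum [14] treats very small perturbations of CG, and [15, 16] bound the gap between computed and true residuals. We need convergence rates under errors of constant relative size.
- **Stochastic acceleration.** Momentum with preset coefficients can fail to accelerate at small batch sizes and succeed at large ones [17–19]. Those results do not cover CG, whose coefficients depend nonlinearly on the trajectory. Least squares can be accelerated by the tuned method of Jain et al. [20], whose statistical condition number we use. One can also run CG on a single reused batch, as in subsampled Newton methods [21]. We do not claim to improve the sample complexity of those approaches.

### 1.2. Our contributions

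1) For Gaussian least squares with $d/h\le\sigma$ and $\sigma$ small, we determine the worst-case complexity of the stochastic Fletcher–Reeves (FR) method with its best fixed restart period. It is $\Theta((\sqrt\kappa+\sigma\kappa)\log(1/\epsilon))$ (Corollary 4.1). The lower bound also holds for the Dai–Yuan and conjugate descent formulas.

2) For the Polak–Ribière–Polyak (PRP) family, which includes the three-term formula of [5], we construct Gaussian problems on which the first inner loop stalls for $\Omega(\sigma\kappa)$ iterations (Theorem 4.2). This requires $\sigma$ small and $\sigma^2\kappa$ large, and it does not cover restarts.

3) We propose a three-term algorithm that keeps the $\sqrt\kappa$ rate on convex quadratic losses under a second-moment assumption (Theorem 3.2). Its batch size grows only logarithmically in $\kappa$. It has no step size or momentum parameter, although its restart period must be of order $\sqrt\kappa$.

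The algorithm of [1] itself uses damped coefficients and a bandwidth-based step size, and our theorems make no claim about it.

### 1.3. Work plan

Section 2 describes the algorithms. Section 3 proves the upper bounds, and Section 4 constructs the worst-case problems. Section 5 concludes.

## 2. Motivation

Let $A_i$ be the Hessian of $\phi_i$, let $A=\mathbb EA_i$ be positive definite, and let $\omega_*$ minimize $\phi$. We write

$$\|v\|_A^2=v^TAv,\qquad \|v\|_*^2=v^TA^{-1}v,$$

$$\mathcal E(\omega)=2(\phi(\omega)-\phi(\omega_*))=\|\omega-\omega_*\|_A^2=\|\nabla\phi(\omega)\|_*^2.$$

A batch $H$ consists of $h$ independent samples, and $\phi_H$ and $A_H$ are the averages over $H$. Batches of different iterations are independent. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants.

### 2.1. The gradient estimator of the SARAH algorithm

An inner loop starts at $\omega_0$ with $\zeta_0=\nabla\phi(\omega_0)$ and takes $m$ steps $s_j=\omega_{j+1}-\omega_j$. The SARAH estimator is

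$$\zeta_{j+1}=\zeta_j+\nabla\phi_{H_1}(\omega_{j+1})-\nabla\phi_{H_1}(\omega_j)=\zeta_j+A_{H_1}s_j.\tag{2.1}$$

This is the residual recursion of CG with a sampled matrix.

All algorithms below share the same outer loop. The $t$th inner loop starts at $\omega_0=\omega^{(t-1)}$. We set $\omega^{(t)}=\omega_m$ if $\phi(\omega_m)\le\phi(\omega_0)$, and $\omega^{(t)}=\omega_0$ otherwise. An inner loop ends at its current point if an operation is undefined.

### 2.2. Classical stochastic CG algorithms

**Algorithm 1** (classical inner loop). Set $D_0=-\zeta_0$. For $j=0,\dots,m-1$:

1. Draw batches $H_1$ and $H_2$, which are either equal or independent.
2. Set $\eta_j=-\zeta_j^TD_j/(D_j^TA_{H_2}D_j)$ and $s_j=\eta_jD_j$.
3. Compute $\zeta_{j+1}$ by (2.1), and set $Y_j=\zeta_{j+1}-\zeta_j$.
4. Set $D_{j+1}=-\zeta_{j+1}+\beta_jD_j-\theta_jY_j$.

Here $\beta_j$ and $\theta_j$ are functions of the inner products of $\zeta_{j+1},\zeta_j,D_j$. Call such a triple *exact* if $\zeta_j\ne0$, $\zeta_{j+1}^TD_j=0$ and $\zeta_j^TD_j=-\|\zeta_j\|^2$. A rule is of *FR type* or of *PRP type* if, at every exact triple, it is continuous, $\theta_j=0$, and respectively

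$$\beta_j=\frac{\|\zeta_{j+1}\|^2}{\|\zeta_j\|^2}\qquad\text{or}\qquad\beta_j=\frac{\zeta_{j+1}^TY_j}{\|\zeta_j\|^2}.$$

The FR, Dai–Yuan and conjugate descent rules are of FR type. The PRP, Hestenes–Stiefel, Liu–Storey, untruncated Hager–Zhang and Zhang–Zhou–Li rules are of PRP type.

By *the FR method* we mean the FR rule with $H_1=H_2$. It is textbook CG with a fresh matrix $A_H$ in each iteration. For this method $u_j=-D_j/\|\zeta_j\|^2$ satisfies

$$u_{j+1}=u_j+\frac{\zeta_{j+1}}{\|\zeta_{j+1}\|^2},\qquad \zeta_{j+1}^Tu_j=0,\qquad\zeta_j^Tu_j=1.\tag{2.2}$$

### 2.3. A quantity that accumulates the noise

Define

$$K(\zeta,u)=\|\zeta\|^2\|u\|_A^2-\zeta^TAu.$$

The first term is the reciprocal of the exact FR step size. Without noise the FR recursion conserves $K$, so it cannot remove a perturbation of $K$. Sampling adds a positive drift, and the step sizes shrink as $K$ grows. Lemmas 3.1 and 4.2 make this precise.

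### 2.4. A stochastic three-term CG algorithm with a half-plane search

We enlarge the search line to a half-plane that contains the steepest descent direction.

**Algorithm 2** (three-term inner loop). Set $q_0=\zeta_0$ and $u_0=q_0/\|q_0\|^2$. For $j=0,\dots,m-1$:

1. Draw independent batches $H_1$ and $H_2$.
2. Let $s_j$ minimize $\zeta_j^Ts+\frac12s^TA_{H_2}s$ over $\mathcal C_j=\{-\gamma u_j-\alpha q_j:\gamma\in\mathbb R,\ \alpha\ge0\}$.
3. Compute $\zeta_{j+1}$ by (2.1).
4. Set $q_{j+1}=\zeta_j+A_{H_2}s_j$ and $u_{j+1}=u_j+q_{j+1}/\|q_{j+1}\|^2$.

An iteration needs three batch products, each a difference of two batch gradients. The vector $q_{j+1}$ is exactly orthogonal to $u_j$, while the independent batch $H_1$ makes the error of $\zeta_j$ a martingale.

If the previous step had $\gamma\neq0$, then $s_j$ is a combination of the three terms $q_j$, $s_{j-1}$ and $q_j-q_{j-1}$. If $A_{H_1}=A_{H_2}=A$, the algorithm is CG, because the CG step lies in $\mathcal C_j$ and is optimal over the whole Krylov space.

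## 3. Global convergence analysis

### 3.1. Assumptions

**Assumption I.** Each $\phi_i$ is quadratic with $A_i\succeq0$. Moreover, $\mu I\preceq A\preceq LI$ with $\mu>0$, and $\mathbb E[A_iA^{-1}A_i]\preceq\tilde\kappa A$. We put $\kappa=L/\mu$.

The constant $\tilde\kappa$ is the statistical condition number. For every fixed $v$, Assumption I gives

$$\mathbb E\|(A_H-A)v\|_*^2\le(\tilde\kappa/h)\|v\|_A^2.\tag{3.1}$$

**Assumption II** (Gaussian problem). In addition, $d\ge2$ and $A_i=a_ia_i^T$ with $a_i\sim\mathcal N(0,A)$.

In this case one may take $\tilde\kappa=d+2$. For fixed $v\ne0$, splitting each $A^{-1/2}a_i$ along $A^{1/2}v$ and its orthogonal complement gives

$$A_Hv=\frac\chi hAv+\frac{\sqrt\chi}{h}\|v\|_AA^{1/2}z.\tag{3.2}$$

Here $\chi$ is chi-squared with $h$ degrees of freedom, and $z$ is an independent standard Gaussian vector in $(A^{1/2}v)^\perp$.

### 3.2. Convergence analysis

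**Lemma 3.1.** *Let $u\neq0$, $\zeta'=\zeta-Au/\|u\|_A^2+\xi\ne0$ and $u'=u+\zeta'/\|\zeta'\|^2$. Then*

$$K(\zeta',u')=K(\zeta,u)+\xi^T(2\|u\|_A^2\zeta-Au)+\|u\|_A^2\|\xi\|^2.$$

*Moreover, $K(\zeta,\zeta/\|\zeta\|^2)=0$, and $X=\|\zeta\|\|u\|_A$ satisfies $|K(\zeta,u)-X^2|\le\sqrt LX$. In particular, $X^2\le L+2K(\zeta,u)$.*

*Proof.* Put $U=\|u\|_A^2$. Expanding $u'$ gives

$$K(\zeta',u')=U\|\zeta'\|^2+\zeta'^TAu=U(\zeta-Au/U+\xi)^T(\zeta+\xi),$$

which is the stated identity. The second claim follows by substitution. The inequalities follow from $|\zeta^TAu|\le\|\zeta\|_A\|u\|_A\le\sqrt LX\le(L+X^2)/2$. □

In the next two lemmas, $\Delta_j\ge0$ and $S_j=\sum_{i<j}\Delta_i$.

**Lemma 3.2.** *Let $\|\zeta_0\|_*=1$ and $\zeta_{j+1}=\bar\zeta_j+\xi_j$, where $\zeta_j,\bar\zeta_j,\Delta_j$ are adapted to a filtration $(\mathcal F_j)$. Suppose that $\delta^2\le1/6$ and*

$$\tfrac23\Delta_j\le\|\zeta_j\|_*^2-\|\bar\zeta_j\|_*^2\le2\Delta_j,\qquad \mathbb E[\xi_j|\mathcal F_j]=0,\qquad\mathbb E[\|\xi_j\|_*^2|\mathcal F_j]\le\delta^2\Delta_j.$$

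*Then $\mathbb ES_m\le2$. For $0<\varepsilon\le1/2$, with probability at least $1-20\delta^2/\varepsilon^2$, all $j\le m$ satisfy*

$$\Big\|\sum_{i<j}\xi_i\Big\|_*\le\varepsilon,\qquad\sum_{i<j}\|\xi_i\|_*^2\le\varepsilon^2,\qquad 1-2S_j-2\varepsilon\le\|\zeta_j\|_*^2\le1-\tfrac23S_j+2\varepsilon.$$

*Proof.* We have

$$\|\zeta_{j+1}\|_*^2=\|\bar\zeta_j\|_*^2+2\bar\zeta_j^TA^{-1}\xi_j+\|\xi_j\|_*^2.\tag{3.3}$$

The conditional mean is at most $\|\zeta_j\|_*^2-\Delta_j/2$. Hence $\mathbb ES_m\le2$ and $\mathbb E\sum_j\|\xi_j\|_*^2\le2\delta^2$. By the inequalities of Doob and Markov, each of the first two bounds fails with probability at most $2\delta^2/\varepsilon^2$.

The martingale with increments $2\bar\zeta_j^TA^{-1}\xi_j\mathbf 1\{\|\zeta_j\|_*^2\le2\}$ has variance at most $8\delta^2\mathbb ES_m\le16\delta^2$. It stays in $[-\varepsilon,\varepsilon]$ except with probability at most $16\delta^2/\varepsilon^2$. Outside these three exceptional events, summing (3.3) shows by induction that all indicators equal one and that the third bound holds. □

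**Lemma 3.3.** *Let $u_j=\sum_{i\le j}q_i/\|q_i\|^2$, $q_{j+1}^Tu_j=0$ and $s_j\in\mathcal C_j$. Suppose that, for all $j\le m$,*

- *(i) $\|q_j-\nabla\phi(\omega_j)\|_*\le0.01$;*
- *(ii) $0.99-2S_j\le\mathcal E(\omega_j)\le1.01-\frac23S_j$;*
- *(iii) $\sum_{i<m}|q_i^Ts_i|\le S_m+0.01$.*

*If $\mathcal E(\omega_m)>0.9$, then*

$$S_m\le\frac16\qquad\text{and}\qquad\sum_{j\le m}\|q_j\|^{-2}\le\frac{32}\mu.\tag{3.4}$$

*Proof.* The first bound follows from (ii). Consequently, $0.65\le\mathcal E(\omega_j)\le1.01$ for all $j$, and (i) gives $q_j^T(\omega_j-\omega_*)\ge1/2$.

Orthogonality gives $c_j:=\|u_j\|^2=\sum_{i\le j}\|q_i\|^{-2}$ and $q_j^Tu_j=1$. Write $s_j=-\gamma u_j-\alpha q_j$. Since $\alpha\ge0$ and $c_j\|q_j\|^2\ge1$,

$$u_j^Ts_j=-\gamma c_j-\alpha\ge-c_j(\gamma+\alpha\|q_j\|^2)=c_jq_j^Ts_j\ge-c_m|q_j^Ts_j|.$$

Summation by parts and (iii) now give

$$u_m^T(\omega_m-\omega_*)=\sum_{j\le m}\frac{q_j^T(\omega_j-\omega_*)}{\|q_j\|^2}+\sum_{j<m}u_j^Ts_j\ge\frac{c_m}2-\frac{c_m}4.$$

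The left side is at most $\sqrt{2c_m/\mu}$, so $c_m\le32/\mu$. □

**Theorem 3.1.** *There are absolute constants $\sigma_0,C>0$ with the following property. Under Assumption II, if $d/h\le\sigma_0$ and*

$$m\ge C\Big(\sqrt\kappa+\frac{\operatorname{tr}A}{h\mu}\Big),$$

*then the FR method satisfies $\mathbb E\,\mathcal E(\omega^{(t)})\le0.925^t\mathcal E(\omega^{(0)})$.*

*Proof.* Because of the acceptance test, it suffices to show that one loop reduces $\mathcal E$ by the factor $0.9$ with probability at least $3/4$. By homogeneity, assume $\mathcal E(\omega_0)=1$. Put $\Delta_j=\|u_j\|_A^{-2}$. By (2.2) and (3.2),

$$s_j=-\frac h{\chi_j}\Delta_ju_j,\qquad\zeta_{j+1}=\zeta_j-\Delta_jAu_j+\xi_j,\qquad\xi_j=-\sqrt{\Delta_j/\chi_j}\,A^{1/2}z_j.$$

Since $d\geq2$, no $\zeta_j$ vanishes, almost surely. The vector $\bar\zeta_j=\zeta_j-\Delta_jAu_j$ satisfies $\|\bar\zeta_j\|_*^2=\|\zeta_j\|_*^2-\Delta_j$. Thus Lemma 3.2 applies with $\delta^2=(d-1)/(h-2)$. Furthermore,

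$$\zeta_j-\nabla\phi(\omega_j)=\sum_{i<j}\xi_i+\sum_{i<j}\Big(\frac h{\chi_i}-\frac h{h-2}\Big)\Delta_iAu_i+\frac2{h-2}\Big(\zeta_0-\zeta_j+\sum_{i<j}\xi_i\Big).$$

The variable $h/\chi_i$ has mean $h/(h-2)$ and variance $O(1/h)$, and $\|\Delta_iAu_i\|_*^2=\Delta_i$. Hence the second sum is a martingale whose second moment in $\|\cdot\|_*$ is $O(1/h)$. Also, $|\zeta_j^Ts_j|=h\Delta_j/\chi_j$ and $\mathbb E\sum_j|h/\chi_j-1|\Delta_j=O(h^{-1/2})$.

Fix a small absolute $\varepsilon$, and then take $\sigma_0$ small, which also makes $1/h$ small. With probability at least $0.9$, the conclusions of Lemma 3.2 hold, $\max_j\|\zeta_j-\nabla\phi(\omega_j)\|_*=O(\varepsilon)$, and $\sum_j|\zeta_j^Ts_j|\le S_m+\varepsilon$. On this event, (i)–(iii) of Lemma 3.3 hold with $q_j=\zeta_j$.

Let $X_j^2=\|\zeta_j\|^2/\Delta_j$ and $K_j=K(\zeta_j,u_j)$. By Lemma 3.1 and induction, these variables are integrable and $\mathbb EK_{j+1}\le\mathbb EK_j+\operatorname{tr}A/(h-2)$. Since $K_0=0$ and $X_j^2\le L+2K_j$, Markov's inequality gives, with probability at least $0.9$,

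$$\sum_{j<m}X_j^2\le10m\Big(L+\frac{m\operatorname{tr}A}{h-2}\Big).$$

Suppose both events hold and $\mathcal E(\omega_m)>0.9$. Hölder's inequality and (3.4) yield

$$m^3\le\sum_{j<m}\Delta_j\sum_{j<m}\|\zeta_j\|^{-2}\sum_{j<m}X_j^2\le54m\Big(\kappa+\frac{m\operatorname{tr}A}{(h-2)\mu}\Big).$$

This contradicts the assumption on $m$ when $C$ is large. □

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Under Assumption I, if $m>80\sqrt\kappa$ and $h\ge C\tilde\kappa\ln m$, then Algorithm 2 satisfies*

$$\mathbb E\,\mathcal E(\omega^{(t)})\le0.925^t\mathcal E(\omega^{(0)}).$$

*Under Assumption II, the condition on $h$ may be replaced by $h\ge C(d+\ln m)$.*

*Proof.* Again consider one loop with $\mathcal E(\omega_0)=1$. Let $\mathbb E_j$ denote expectation given the iterations before $j$.

*Step 1: sampled curvature.* Let $V_j=\operatorname{span}\{u_j,q_j\}$. Let $\mathcal G_j$ be the event that $v^TA_{H_2}v\ge\frac34\|v\|_A^2$ for all $v\in V_j$. In an $A$-orthonormal basis of $V_j$, the form $A_i$ has a matrix $B_i\succeq0$ of order at most two, with $\mathbb E_jB_i=I$ and $\mathbb E_jB_i^2\preceq\tilde\kappa I$. Hence $\mathbb E_je^{-xB_i}\preceq e^{-x+\tilde\kappa x^2/2}I$ for $x>0$. The Golden–Thompson inequality, used as in [22], gives

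$$\mathbb E_j\operatorname{tr}\exp\Big(-x\sum_{i\in H_2}B_i\Big)\le2e^{h(-x+\tilde\kappa x^2/2)}.$$

Taking $x=1/(4\tilde\kappa)$ shows that $\mathcal G_j$ fails with conditional probability at most $2e^{-h/(32\tilde\kappa)}$. For Gaussian data $\mathbb E_jB_i^2\preceq4I$, and the bound becomes $2e^{-h/128}$. In both cases it is at most $0.01/m$ for large $C$.

For the analysis, stop the loop at the first failure and set that step and all later steps to zero. The stopped and actual loops agree with probability at least $0.99$. All sums below run over the iterations that the stopped loop reaches.

*Step 2: the noise.* Put $\Delta_j=-\zeta_j^Ts_j$ and

$$\vartheta_j=\max\{-\zeta_j^Tv:v\in\mathcal C_j,\ \|v\|_A=1\}\ge0.$$

Both $\vartheta_j$ and a maximizer $v_j$ are determined before iteration $j$. Optimality over a cone gives $\Delta_j=s_j^TA_{H_2}s_j$. Therefore

$$\tfrac34\|s_j\|_A^2\le\Delta_j\le\vartheta_j\|s_j\|_A,\qquad\|s_j\|_A\le\tfrac43\vartheta_j.\tag{3.5}$$

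Let $\bar\zeta_j=\zeta_j+As_j$ and $\xi_j=(A_{H_1}-A)s_j$. Then $\|\zeta_j\|_*^2-\|\bar\zeta_j\|_*^2=2\Delta_j-\|s_j\|_A^2$. By (3.1) and (3.5), Lemma 3.2 applies with $\delta^2=4\tilde\kappa/(3h)$, where $\mathcal F_j$ also contains the current batch $H_2$.

On $\mathcal G_j$, comparison with the ray through $v_j$ gives $\Delta_j\ge\vartheta_j^2/(v_j^TA_{H_2}v_j)$. The denominator has conditional mean one. By the Cauchy–Schwarz inequality, $\mathbb E_j\Delta_j\ge\vartheta_j^2(\mathbb E_j\mathbf 1_{\mathcal G_j})^2\ge\vartheta_j^2/4$. Thus $\mathbb E\sum_j\vartheta_j^2\le8$.

Let $\xi_j'=(A_{H_2}-A)s_j$, so that $q_{j+1}-\zeta_{j+1}=\xi_j'-\xi_j$. Expand $s_j$ in the basis of Step 1 and apply (3.1) to each basis vector. With (3.5), this gives

$$\mathbb E\sum_j\|\xi_j'\|_*^2\le\frac{16}9\cdot\frac{2\tilde\kappa}h\,\mathbb E\sum_j\vartheta_j^2=O(\tilde\kappa/h).$$

Fix a small absolute $\varepsilon$, and then take $C$ large. With probability at least $0.95$, no $\mathcal G_j$ fails, the conclusions of Lemma 3.2 hold, and $\sum_j\|q_j-\zeta_j\|_*^2\le4\varepsilon^2$.

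On this event, (i) and (ii) of Lemma 3.3 hold because $\zeta_j-\nabla\phi(\omega_j)=\sum_{i<j}\xi_i$. Also $S_m\le2$, so (iii) follows from (3.5) and

$$|q_j^Ts_j|\le\Delta_j+\|q_j-\zeta_j\|_*\|s_j\|_A.$$

If the loop ends because some $q_j=0$, then (i) already gives the required reduction.

*Step 3: the number of iterations.* Since $-q_j\in\mathcal C_j$,

$$\vartheta_j\ge\frac{\zeta_j^Tq_j}{\|q_j\|_A}\ge\frac{\|q_j\|}{\sqrt L}-\|q_j-\zeta_j\|_*.$$

Hence $\mathbb E\sum_{j<m}\|q_j\|^2\le2L(8+O(\tilde\kappa/h))\le20L$, and the sum is at most $200L$ with probability at least $0.9$. If this event and that of Step 2 hold, and $\mathcal E(\omega_m)>0.9$, then (3.4) gives

$$m^2\le\sum_{j<m}\|q_j\|^2\sum_{j<m}\|q_j\|^{-2}\le6400\kappa,$$

a contradiction. The loop therefore reduces $\mathcal E$ by the factor $0.9$ with probability at least $3/4$. □

## 4. Worst-case problems

### 4.1. The high-dimensional limit

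The *spectral measure* of a vector $v$ puts mass $\|P_\lambda v\|^2$ at each eigenvalue $\lambda$ of $A$, where $P_\lambda$ projects onto the eigenspace. If $\nabla\phi(\omega)$ has spectral measure $\nu$, then $\mathcal E(\omega)=\int\lambda^{-1}d\nu$.

Let $\nu$ and $\rho$ be nonzero finite positive measures with compact support in $(0,\infty)$. Let $A$ act by multiplication by $\lambda$ on

$$L^2(\nu)\oplus L^2(\rho)\oplus L^2(\rho)\oplus\cdots,$$

and let $\zeta_0,z_0,z_1,\dots$ be the constant function $1$ in the successive summands. The *ideal recursion* with data $(\nu,\rho)$ is Algorithm 1 with the step and the estimator replaced by

$$\eta_j=-\frac{\zeta_j^TD_j}{\|D_j\|_A^2},\qquad\zeta_{j+1}=\zeta_j+As_j+\|s_j\|_Az_j.\tag{4.1}$$

Its true gradient is $g_j=\zeta_0+A\sum_{i<j}s_i$.

Each $z_j$ is orthogonal to all earlier summands. Thus every triple is exact, $\eta_j>0$, and $\theta_j=0$ for rules of either type. The component of $g_j$ in $L^2(\nu)$ is the polynomial $r_j$ defined by

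$$r_0=p_0=1,\qquad r_{j+1}=r_j-\eta_j\lambda p_j,\qquad p_{j+1}=r_{j+1}+\beta_jp_j.\tag{4.2}$$

**Lemma 4.1.** *Consider Gaussian problems whose eigenvalues lie in a fixed finite set $\Lambda$ and have multiplicities $n_\lambda$. Suppose that $h\to\infty$, that $\lambda n_\lambda/h\to\rho(\{\lambda\})$, and that the spectral measure of $\zeta_0$ tends to $\nu$ in probability. For a rule of either type and each fixed $j$, the spectral measure of $\nabla\phi(\omega_j)$ tends in probability to that of $g_j$.*

*Proof.* Apply (3.2) to $v=D_j$, conditionally on the past. It gives

$$A_{H_1}D_j=\frac\chi hAD_j+\|D_j\|_A\tilde z_j,\qquad D_j^TA_{H_2}D_j=\frac{\chi'}h\|D_j\|_A^2,$$

where $\tilde z_j=\sqrt\chi A^{1/2}z/h$. The ratios $\chi/h$ and $\chi'/h$ tend to one in probability.

The vector $z$ is standard Gaussian with one direction removed. The law of large numbers therefore gives $\|P_\lambda\tilde z_j\|^2\to\rho(\{\lambda\})$. The inner product of $\tilde z_j$ with any unit vector determined by the past has second moment at most $L/h$. Hence the inner products among the vectors $P_\lambda\zeta_0,P_\lambda\tilde z_0,\dots,P_\lambda\tilde z_j$ tend to their ideal values.

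Every vector in the loop is a linear combination of these vectors. By induction, its coefficients are functions of those inner products and of the chi-squared ratios, and they are continuous at the ideal values. The continuous mapping theorem completes the proof. □

### 4.2. Rules of FR type

We show that the polynomial $r_m$, although of degree $m$, does no better than one of degree $O(\sqrt{m/\sigma})$.

**Lemma 4.2.** *Let $\nu$ and $\rho$ be supported in $(0,1]$, and let $\rho$ have mass $\sigma\le1$. In the ideal FR recursion, the zeros $y_1,\dots,y_m$ of $r_m$ are positive, and*

$$\sum_i\frac1{1+y_i}\le23\sqrt{m/\sigma}.$$

*Proof.* By (4.2), the zeros are the eigenvalues of the Lanczos matrix $T$. This is the positive definite tridiagonal matrix with diagonal entries $1/\eta_j+\beta_{j-1}/\eta_{j-1}$ and off-diagonal entries $\sqrt{\beta_j}/\eta_j$, where the second diagonal term is absent for $j=0$.

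Put $k=\lceil4/\sigma\rceil$. Then $\min\{m,k\}\le3\sqrt{m/\sigma}$, which settles the case $m\le k$. Assume $m>k$.

Let $T^\circ$, $r_j^\circ$ and $p_j^\circ$ be formed from the same coefficients, but starting at index $k$ with $r_k^\circ=p_k^\circ=1$. Deleting the first $k$ rows and columns of $T$ leaves $T^\circ$ plus a nonnegative diagonal matrix. Cauchy interlacing and $1/(1+y)\le\ln(1+1/y)$ give

$$\sum_i\frac1{1+y_i}\le k+\ln r_m^\circ(-1).\tag{4.3}$$

Relations (2.2) hold for the ideal recursion. Its noise is orthogonal to $\zeta_j$ and $Au_j$ and has squared norm $\sigma/\|u_j\|_A^2$. Lemma 3.1 therefore gives

$$K(\zeta_j,u_j)=\sigma j.$$

With $X_j=\|\zeta_j\|\|u_j\|_A=\eta_j^{-1/2}$, it follows that $\sigma j\le X_j^2+X_j$. For $j\ge k$, this implies $\sqrt{\eta_j}\le e_j:=2/\sqrt{\sigma j}\le1$. Since $\|u_{j+1}-u_j\|_A\le1/\|\zeta_{j+1}\|$, we also have

$$\frac{\eta_{j+1}\beta_j}{\eta_j}=\frac{\|u_j\|_A^2}{\|u_{j+1}\|_A^2}\le(1+\sqrt{\eta_{j+1}})^2.$$

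Let $w_j=\eta_jp_j^\circ(-1)/r_j^\circ(-1)>0$. Then $r_{j+1}^\circ(-1)=(1+w_j)r_j^\circ(-1)$ and

$$w_k=\eta_k,\qquad w_{j+1}=\eta_{j+1}+\frac{\eta_{j+1}\beta_j}{\eta_j}\,\frac{w_j}{1+w_j}.$$

We claim that $w_j\le5e_j$. This holds for $j=k$. If it holds for $j$, put $x=e_{j+1}\le1$ and use $1/e_j\ge1/x-1$ to obtain

$$w_{j+1}\le x^2+(1+x)^2\frac{5x}{1+4x}\le5x.$$

Thus $\ln r_m^\circ(-1)\le\sum_{k\le j<m}5e_j\le20\sqrt{m/\sigma}$, and (4.3) proves the lemma. □

**Lemma 4.3.** *Let $r(\lambda)=\prod_i(1-\lambda/y_i)$ with $y_i>0$, and put $n=\sum_i1/(1+y_i)$. There is a polynomial $\tilde r$ of degree at most $12n+1$ with $\tilde r(0)=1$ and $|\tilde r|\le|r|$ on $[0,1]$.*

*Proof.* At most $3n$ zeros lie in $(0,2]$. Let $Q$ be the product of the other factors, and let $S=\sum_{y_i>2}1/y_i\le3n/2$. Then $Q\ge e^{-2S}$ on $[0,1]$.

Let $\ell$ be the least positive odd integer with $\ell+1\ge6S$, and truncate the expansion of $Q$ at degree $\ell$ to obtain $\tilde Q$. On $[0,1]$, the Bonferroni inequalities give

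$$0\le Q-\tilde Q\le\frac{S^{\ell+1}}{(\ell+1)!}\le(e/6)^{\ell+1}\le e^{-2S}.$$

Hence $0\le\tilde Q\le Q$. Replace $Q$ by $\tilde Q$ in $r$, and note that $\ell\le9n+1$. □

**Theorem 4.1.** *Let $\kappa\ge2$, $0<\sigma\le1$ and $m,T\ge1$, and fix a rule of FR type. There are a Gaussian problem with condition number $\kappa$, a batch size $h\ge d/\sigma$ and a starting point for which Algorithm 1 satisfies, with probability at least $0.99$,*

$$\mathcal E(\omega^{(t)})\ge\exp\Big(-\frac{Ctm}{\sqrt\kappa+\sigma\kappa}\Big)\mathcal E(\omega^{(0)})\qquad\text{for all }t\le T.$$

*Proof.* We find a spectral measure that one loop reproduces up to a factor, in the spirit of Forsythe's study of restarted CG [23].

Choose a finite grid $\Lambda\subset[1/\kappa,1]$ containing both endpoints. By Markov's polynomial inequality, we may take it so fine that

$$\max_\Lambda r^2\ge e^{-1/\kappa}\max_{[1/\kappa,1]}r^2\tag{4.4}$$

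for all polynomials $r$ of degree at most $m$. Let $\rho$ be the point mass $\sigma$ at $1$.

For a measure $\nu\neq0$ on $\Lambda$, let $r^\nu$ be the polynomial $r_m$ of the ideal recursion, and let $\Phi(\nu)$ be the spectral measure of $g_m$. No denominator in the recursion vanishes, so both depend continuously on $\nu$. Moreover, $\Phi$ is homogeneous of degree one, and $\Phi(\nu)\ge(r^\nu)^2\nu$.

Let $\mathbf 1$ be counting measure on $\Lambda$, and let $\varepsilon>0$. Brouwer's theorem, applied to the normalization of $\Phi(\nu)+\varepsilon\mathbf 1$, gives a probability measure $\nu_\varepsilon$ and a number $\Gamma_\varepsilon$ with

$$\Phi(\nu_\varepsilon)+\varepsilon\mathbf 1=\Gamma_\varepsilon\nu_\varepsilon.$$

This forces $(r^{\nu_\varepsilon})^2<\Gamma_\varepsilon$ at every point of $\Lambda$. Along a subsequence with $\varepsilon\to0$, we obtain

$$\Phi(\nu)=\Gamma\nu,\qquad\Gamma\ge\max_\Lambda(r^\nu)^2.$$

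By Chebyshev's theorem, a polynomial of degree at most $n$ with value one at zero has maximum modulus at least $1/\cosh(3n/\sqrt\kappa)$ on $[1/\kappa,1]$. Apply this to $r^\nu$ with $n=m$. Apply it also to the polynomial supplied by Lemmas 4.2 and 4.3, with $n\le277\sqrt{m/\sigma}$. Since $\cosh x\le\min\{e^x,e^{x^2/2}\}$ for $x\ge0$, (4.4) gives

$$\Gamma\ge\exp\Big(-\frac{Cm}{\sqrt\kappa+\sigma\kappa}\Big).$$

Now give each eigenvalue in $\Lambda\setminus\{1\}$ multiplicity one, and assign the remaining dimensions to the eigenvalue $1$. Take $h=\lceil d/\sigma\rceil$, and start from a gradient with spectral measure $\nu$.

As $d\to\infty$, Lemma 4.1 and induction show that the spectral measure of $\nabla\phi(\omega^{(t)})$ tends in probability to $\min\{\Gamma,1\}^t\nu$. The minimum accounts for the acceptance test; when $\Gamma=1$, both candidates have the same limit. Double $C$ and take $d$ large. □

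**Corollary 4.1.** *Let $\kappa\ge2$, $0<\sigma\le\sigma_0$ and $0<\epsilon\le1/2$. Consider all Gaussian problems with condition number at most $\kappa$ and batch size $h\ge d/\sigma$. The least value of $Tm$ for which the FR method achieves $\mathcal E(\omega^{(T)})\le\epsilon\,\mathcal E(\omega^{(0)})$ with probability at least $1/2$, on every such problem and from every starting point, is*

$$\Theta\big((\sqrt\kappa+\sigma\kappa)\log(1/\epsilon)\big).$$

*Proof.* The upper bound follows from Theorem 3.1, Markov's inequality and $\operatorname{tr}A/(h\mu)\le\sigma\kappa$. The lower bound is Theorem 4.1. □

On the problems of Theorem 4.1, the method draws $\Omega(d\kappa\log(1/\epsilon))$ samples. For $d\ge\ln\kappa$, the inner loops of Algorithm 2 need only $O(d\sqrt\kappa\log(1/\epsilon))$.

### 4.3. Rules of PRP type

Here we prescribe constant coefficients $\eta_j=1$ and $\beta_j=\beta\in(0,1)$, and then find data that produce them. In this subsection, $p_n$ and $r_n$ are the polynomials (4.2) for these coefficients. Thus

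$$p_{n+1}=(1+\beta-\lambda)p_n-\beta p_{n-1},\qquad p_{-1}=0.$$

Parametrize the interval $J=[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$ by $\lambda=1+\beta-2\sqrt\beta\cos\psi$, with $0\le\psi\le\pi$. Then $p_n=\beta^{n/2}U_n$, where $U_n=\sin((n+1)\psi)/\sin\psi$. The $U_n$ are orthonormal for the semicircle measure $d\varpi=\frac2\pi\sin^2\psi\,d\psi$. For a measure $\nu$, write

$$\hat\nu(x)=\sum_{n\ge0}x^n\int p_n\,d\nu.$$

**Lemma 4.4.** *Let $\rho$ have mass $\rho_0$, and put $G(x)=\sum_jG_jx^j=(1-\beta x-\rho_0\beta x^2)^{-1}$. Suppose that*

$$\hat\nu(x)=G(x^2)\Big[\frac{1-\beta x^2}{1-\beta x}-x^2\hat\rho(x)\Big].\tag{4.5}$$

*Then the ideal PRP recursion with data $(\nu,\rho)$ has $\eta_j=1$ and $\beta_j=\beta$ for all $j$.*

*Proof.* Starting from $D_0=-\zeta_0$, define

$$\zeta_{j+1}=\zeta_j+AD_j+\sqrt{G_j}\,z_j,\qquad D_{j+1}=-\zeta_{j+1}+\beta D_j.$$

We verify that this is the ideal PRP recursion. We have $D_j=-p_j(A)\zeta_0-\sum_{i<j}\sqrt{G_i}\,p_{j-1-i}(A)z_i$. The identity $U_{k+l}=U_kU_l-U_{k-1}U_{l-1}$ gives

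$$(1-\beta x^2)\sum_j\big(p_j^2x^{2j}+p_{j+1}p_jx^{2j+1}\big)=\sum_np_nx^n.$$

By orthogonality of the summands and (4.5),

$$\sum_j\big(\|D_j\|^2x^{2j}+D_{j+1}^TD_jx^{2j+1}\big)=\frac{\hat\nu(x)+x^2G(x^2)\hat\rho(x)}{1-\beta x^2}=\frac{(1+\beta x)G(x^2)}{1-\beta^2x^2}.$$

Comparing coefficients gives $D_{j+1}^TD_j=\beta\|D_j\|^2$ and $\|D_j\|^2=G_j+\beta^2\|D_{j-1}\|^2$, with $D_{-1}=0$. It follows in turn that

$$\zeta_{j+1}^TD_j=0,\qquad\|\zeta_j\|^2=-\zeta_j^TD_j=\|D_j\|_A^2=G_j.$$

Thus (4.1) holds with $\eta_j=1$.

It remains to check that $I_j=\zeta_j^T\zeta_{j-1}$ satisfies $G_j-I_j=\beta G_{j-1}$, which is the PRP formula. For $j=1$, we have $I_1=0$ and $G_1=\beta G_0$. If the relation holds for $j$, then

$$\begin{aligned}I_{j+1}&=G_j+\zeta_j^TAD_j=\beta D_j^TAD_{j-1}\\&=\beta D_j^T\big(\zeta_j-\zeta_{j-1}-\sqrt{G_{j-1}}\,z_{j-1}\big)\\&=\beta(-G_j+I_j+\beta G_{j-1}+\rho_0G_{j-1})=\rho_0\beta G_{j-1}.\end{aligned}$$

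The recurrence $G_{j+1}=\beta G_j+\rho_0\beta G_{j-1}$ completes the induction. □

We must now realize (4.5) by a positive measure. Given $\sigma$ and $\kappa$, put

$$\tau=\frac\sigma5,\qquad a=1-\frac4{\tau\kappa},\qquad\beta=a^2-\tau,\qquad\rho_0=\frac{a^2\tau}\beta,\qquad d\rho=\tfrac45\rho_0(1+\cos\psi)^2d\varpi.$$

Then $G(x)=1/((1-a^2x)(1+\tau x))$. Since $\frac45(1+\cos\psi)^2=1+\frac45U_1+\frac15U_2$, the measure $\rho$ has mass $\rho_0$, and

$$\hat\rho(x)=\rho_0N(x),\qquad N(x)=1+\tfrac45\sqrt\beta\,x+\tfrac15\beta x^2.$$

**Lemma 4.5.** *If $\sigma$ and $1/(\sigma^2\kappa)$ are below a sufficiently small absolute constant, then (4.5) holds for a positive measure $\nu$ on $[4/\kappa,4]$. It consists of a density on $J$ and two atoms. One atom lies at a point $\mu\le8/\kappa$ below $J$ and contributes at least $99\%$ of $\int\lambda^{-1}d\nu$.*

*Proof.* Limits in this proof are taken as $\tau\to0$ and $(1-a)/\tau\to0$. In this limit, $1-\beta$, $a-\beta$ and $\rho_0$ are all asymptotic to $\tau$. The right side of (4.5) equals

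$$M(x)=\frac1{1-\beta x}+\rho_0x^2G(x^2)\Big[\frac{\beta x^2}{1-\beta x}-N(x)\Big].$$

Its only poles in $|x|\le2$ are the simple poles $1/w$, for $w\in\{\beta,a,-a\}$. The coefficients $c_w=\lim_{x\to1/w}(1-wx)M(x)$ are

$$c_\beta=\frac{\beta(1-\beta)}{(a^2-\beta^2)(1+\tau/\beta^2)},\qquad c_{\pm a}=\frac{\rho_0}{2(a^2+\tau)}\Big[\frac\beta{a(a\mp\beta)}-N(\pm1/a)\Big].$$

Hence $c_\beta\to\frac12$, $c_a\to\frac12$ and $c_{-a}/\tau\to\frac12(\frac12-\frac25)>0$.

By the residue theorem, the $n$th Taylor coefficient of $M$ is $\sum_wc_ww^n+R_n$, where

$$R_n=\frac1{2\pi i}\oint_{|x|=2}M(x)x^{-n-1}dx.$$

The term $1/(1-\beta x)$ contributes zero to this integral, and the rest of $M$ is $O(\tau)$ on the circle. Thus $R_n=O(\tau2^{-n})$.

For the three values of $w$, define the positive measure

$$\nu_w=\frac{\varpi}{1-2w\beta^{-1/2}\cos\psi+w^2/\beta}+\Big(1-\frac\beta{w^2}\Big)_+\delta_{\lambda(w)},\qquad\lambda(w)=1+\beta-w-\frac\beta w.$$

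We have $\int p_n\,d\nu_w=w^n$. For $w^2<\beta$, this is the generating function of the $U_n$. For $w^2>\beta$, the density contributes $(\beta/w^2)(\beta/w)^n$, and the atom contributes the rest because

$$p_n(\lambda(w))=\frac{w^{n+1}-(\beta/w)^{n+1}}{w-\beta/w}.$$

Therefore (4.5) holds for

$$\nu=\sum_wc_w\nu_w+\Big(\sum_nR_n\beta^{-n/2}U_n\Big)\varpi.$$

Since $|U_n|\le n+1$, the last density is uniformly $O(\tau)$. Since $\nu_\beta\ge\varpi/4$ and $c_\beta\to1/2$, the measure $\nu$ is positive.

The lower atom is at $\mu=\lambda(a)=(1-a)(\tau/a+1-a)\in[4/\kappa,8/\kappa]$. It lies below $J$ because $a+\beta/a>2\sqrt\beta$. Its mass is $c_a\tau/a^2\ge\tau/4$, so it contributes at least $\tau\kappa/32$ to $\int\lambda^{-1}d\nu$.

The upper atom is at $\lambda(-a)\in[1,4]$ and contributes $O(1)$. On $J$, we have $1/\lambda=\sum_np_n(\lambda)$ uniformly, so the densities contribute $O(1/(1-\beta/a))=O(1/\tau)$. The last claim follows because $\tau^2\kappa$ is large. □

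**Theorem 4.2.** *There are absolute constants $\sigma_1,C>0$ with the following property. Let $0<\sigma\le\sigma_1$ and $\kappa\ge C/\sigma^2$, and fix a rule of PRP type. There are a Gaussian problem with condition number at most $\kappa$, a batch size $h\ge d/\sigma$ and a starting point for which the first inner loop of Algorithm 1 satisfies, with probability at least $0.99$,*

$$\mathcal E(\omega_j)\ge0.95\,\mathcal E(\omega_0)\qquad\text{for all }j\le\min\{m,\sigma\kappa/4000\}.$$

*Proof.* Take $\rho$ and $\nu$ as above, and let $k=\lfloor\sigma\kappa/4000\rfloor$. By Gaussian quadrature, replace their parts on $J$ by finitely supported positive measures on $J$ with the same integrals of $\lambda^i$ for $-1\le i\le2k+2$. The first $k$ ideal iterations depend only on these integrals. By Lemma 4.4, their coefficients are still $1$ and $\beta$.

As long as $r_0(\mu),\dots,r_j(\mu)$ lie in $[0,1]$, we have $0\le p_j(\mu)\le1/(1-\beta)\le1/\tau$. Induction in (4.2) gives

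$$r_j(\mu)\ge1-\frac{j\mu}\tau\ge1-\frac{40j}{\sigma\kappa}\ge0.99\qquad(j\le k).$$

By Lemma 4.5, $\|g_j\|_*^2\ge0.99^3\|g_0\|_*^2>0.97\|g_0\|_*^2$.

Give each point $\lambda$ of the two supports the multiplicity $1+\lfloor h\rho(\{\lambda\})/\lambda\rfloor$, and start from a gradient with spectral measure $\nu$. As $h\to\infty$,

$$\frac dh\to\int\lambda^{-1}d\rho=\rho_0N(1)\le4\tau<\sigma.$$

Lemma 4.1 gives the claim for large $h$. □

**Remark 4.1.** In the ideal recursion, the half-plane search alone restores acceleration, even with $q_j=\zeta_j$. Normalize $\|\zeta_0\|_*=1$, and put $\sigma'=\int\lambda^{-1}d\rho$ and $\Delta_j=-\zeta_j^Ts_j=\|s_j\|_A^2$. Then

$$\|\zeta_j\|_*^2=1-(1-\sigma')S_j,\qquad\|\zeta_j-g_j\|_*^2=\sigma'S_j,\qquad\|\zeta_j\|^2\le L\Delta_j.$$

For small $\sigma'$, Lemma 3.3 and the Cauchy–Schwarz inequality give the reduction factor $0.9$ once $m\ge3\sqrt\kappa$.

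## 5. Conclusions

On quadratics, fresh mini-batches can remove the acceleration of CG even when the gradient is variance-reduced and the batch is a large constant multiple of the dimension. For Gaussian data with $d/h\le\sigma$ and $\sigma$ small, the FR method with its best fixed restart period has worst-case complexity $\Theta((\sqrt\kappa+\sigma\kappa)\log(1/\epsilon))$. When $\sigma^2\kappa$ is also large, rules of PRP type can stall for $\Omega(\sigma\kappa)$ iterations within one loop. A third term chosen by a half-plane search recovers the $\sqrt\kappa$ rate under Assumption I, with a batch size logarithmic in $\kappa$.

Three questions remain: (i) whether the PRP lower bound survives restarts; (ii) whether adaptive restarts improve the FR method; and (iii) how far Theorem 3.2 extends to nonquadratic losses. The constants here have not been optimized, and Algorithm 2 has not been tested numerically.
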